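\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}

\title{Distributed Set Cover Approximation with Frequency Three\\ Requires $\log^{2/3-o(1)} n$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for distributed approximation of a minimum vertex cover in hypergraphs of rank $3$, that is, of a minimum set cover in which every element lies in at most three sets.
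In networks with $n$ nodes and unrestricted degrees, every algorithm whose approximation ratio is constant, or even polylogarithmic in $n$, needs
$\Omega\big((\log n)^{2/3}/(\log\log n)^{4/3}\big)$ rounds.
The bound holds for unweighted instances, for fractional covers, and for randomized and quantum algorithms with unbounded messages.
It also holds for approximating a maximum matching in hypergraphs of rank $3$.

For $(f+\eps)$-approximation in hypergraphs of any fixed rank $f\ge 3$, this raises the exponent in the $\Omega(\sqrt{\log n/\log\log n})$ bound of Kuhn, Moscibroda, and Wattenhofer from $1/2$ to $2/3$.
The case of graphs, $f=2$, remains open.
\end{abstract}

\section{Introduction}
A \emph{vertex cover} of a hypergraph $G=(V,E)$ is a set of vertices that meets every hyperedge. The hypergraph has \emph{rank} $f$ if no hyperedge has more than $f$ vertices. Reading vertices as sets and hyperedges as elements turns the search for a cheapest vertex cover into the Set Cover problem with frequencies at most $f$. Rank $2$ is the Vertex Cover problem in graphs.

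We study this problem in the \textsc{local} model. The network has one node for each vertex and one for each hyperedge, and a hyperedge is linked to its vertices. In each round, every node may send a message of any length over each of its links. We write $n$ for the number of nodes and $\Delta$ for the maximum degree of a vertex.

For constant $f$ and $\eps$, Ben-Basat, Even, Kawarabayashi, and Schwartzman~\cite{BEKS18,BEKS19} compute an $(f+\eps)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds, with vertex weights and short messages. This extends earlier algorithms for graphs~\cite{BCS17} and for unweighted hypergraphs~\cite{EGM18}. The running time is optimal as a function of $\Delta$, because Kuhn, Moscibroda, and Wattenhofer (KMW)~\cite{KMW04,KMW16} showed that a constant ratio requires
\[
\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log n}{\log\log n}}\right\}\right)
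\]
rounds. However, the two bounds meet only when $\log\Delta=O(\sqrt{\log n\log\log n})$. For larger degrees the algorithm takes up to $\Theta(\log n/\log\log n)$ rounds, while the lower bound stays near $\sqrt{\log n}$. This leaves open whether about $\sqrt{\log n}$ rounds suffice on all networks.

Recent work has narrowed this gap and related ones. Davies-Peck~\cite{Dav26} gave a $(2+\eps)$-approximation for graphs in $O(\log n/\log^2\log n)$ rounds. Khoury and Schild proved lower bounds of $\Omega(\sqrt{\log n})$ for maximal matching~\cite{KS25} and $\Omega(\log n/\log\log n)$ for maximal independent set~\cite{KS26}. They note that neither bound applies to approximate vertex cover. Bounds of $\Omega(\log n)$ are known for ratios close to $1$~\cite{GS14}, but on networks of constant degree, where ratio $f+\eps$ takes constant time. As far as we know, the KMW bound was the best one for $(f+\eps)$-approximation for every fixed $f$.

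In this paper, we show that $\sqrt{\log n}$ is not the right answer when $f\geq 3$. On unweighted hypergraphs of rank $3$, every approximation ratio that is at most polylogarithmic in $n$ requires
\begin{equation}\label{eq:main}
\Omega\left(\frac{(\log n)^{2/3}}{(\log\log n)^{4/3}}\right)
\end{equation}
rounds. Theorem~\ref{thm:cover} and Corollary~\ref{cor:main} give the trade-off for larger ratios. The algorithm may be randomized or quantum, and it may output a fractional cover. The same trade-off holds for the dual problem, maximum matching in hypergraphs of rank $3$ (Appendix~\ref{sec:dual}).

The bound~\eqref{eq:main} carries over to several graph problems (Appendix~\ref{sec:graphs}). These include approximating a smallest set of vertices that meets all triangles, and computing a maximal independent set in graphs with no induced $K_{1,4}$. For maximal independent set on general graphs the bound of~\cite{KS26} is stronger, but its authors leave open whether it holds for quantum algorithms.

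We do not close the gap between~\eqref{eq:main} and $O(\log n/\log\log n)$, and we prove nothing new for $f=2$.

\subsection{Tools and techniques}
As in the KMW proof, we build a hypergraph that has a very small cover, and in which many vertices have isomorphic neighborhoods. The KMW graphs look like trees of degree at least $2^{T}$ up to distance $T$, which forces $\log n=\Omega(T^2)$. Our hypergraph has many short cycles, and $\log n$ is about $T^{3/2}$.

The hypergraph is generated by a chain of small registers, called \emph{sites}. Three groups $P_1,P_2,P_3$ act on the states of the chain, each by operations on disjoint pairs of adjacent sites. A vertex in the $a$-th part of the hypergraph represents a state up to the action of $P_a$. A state gives rise to hyperedges if its first site is empty. An empty first site starts a signal that travels down the chain. Either the signal breaks off, which is a rare event that one of the groups preserves, or it fills the last site, which is also such an event. The vertices that represent these events form a small cover. On the other hand, a vertex that sees only part of the chain cannot distinguish a typical state from one in which the signal travels on. A fast algorithm must therefore select a constant fraction of all vertices.

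The size of the hypergraph is the price of hiding the state from the algorithm. The chain has two kinds of components, whose prices differ. We describe them ignoring logarithmic factors.
A \emph{wire} only permutes symbols, so its operations generate a small finite group. A wire of length $b$ adds $b^2$ to $\log n$, regardless of the number of rounds, but it weakens the signal.
A \emph{junction} restores the signal. To hide it for $T$ rounds, the network has to record which symbols passed through it during these rounds, and this adds $T$ to $\log n$.
A single wire, or a chain of junctions alone, gives $\log n\approx T^2$ again. But $b$ wires of length $b$, joined by junctions, have total length $T\approx b^2$ and cost only $b\cdot b^2+b\cdot T\approx T^{3/2}$.

For a junction to be cheap, the wires must have narrow ends. This is where rank $3$ is used. The signal loss in a wire is governed by its electrical resistance (see~\cite{DS84}). With three groups, a site has three neighbors, so the wire can branch out from one site, run along $b$ parallel paths, and merge into one site again. Its resistance is then constant. With two groups, the wire would be a path of resistance $b$.

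The remaining tools are standard. We define the hypergraph by orbits of groups, as in coset geometries. We combine two finite groups along a graph of high girth, following the action of an amalgamated product on its tree~\cite{Ser80}.

\section{Problem Formulation}\label{sec:problem}
Let $G=(V,E)$ be an unweighted hypergraph. We consider the following two problems.

\medskip\noindent
\begin{tabular}{@{\hspace{\parindent}}ll}
\textbf{Cover:} & Each vertex $v$ outputs $x(v)\in[0,1]$ so that $\sum_{v\in e}x(v)\ge1$ for all $e\in E$.\\
& The value $\sum_v x(v)$ is to be minimized.\\[3pt]
\textbf{Matching:} & Each hyperedge $e$ outputs $y(e)\in[0,1]$ so that $\sum_{e\ni v}y(e)\le1$ for all $v\in V$.\\
& The value $\sum_e y(e)$ is to be maximized.
\end{tabular}

\medskip\noindent
Let $\opt$ denote the optimal value of an \emph{integral} solution. An algorithm is an \emph{$\alpha$-approximation} on $G$ if one of the following holds.
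\begin{enumerate}[label=(\roman*)]
\item Its output is always feasible, and the expected value is within a factor $\alpha$ of $\opt$.
\item With probability at least $9/10$, its output is feasible and has value within a factor $\alpha$ of $\opt$.
\end{enumerate}
Here ``within a factor $\alpha$'' means at most $\alpha\cdot\opt$ for Cover and at least $\opt/\alpha$ for Matching. A lower bound under this definition applies both to the integral problems and to their linear relaxations.

The network has at most $n$ nodes, with distinct identifiers from $\{1,\dots,n\}$. An algorithm has to work for every assignment of identifiers and port numbers. The nodes may know $n$, $\Delta$, and even $G$ up to isomorphism.

Two vertices are adjacent if they share a hyperedge, and distances between vertices refer to this adjacency. The \emph{$r$-ball} of a vertex $v$ is the hypergraph formed by $v$ and all hyperedges that contain a vertex at distance less than $r$ from $v$. It corresponds to the part of the network within $2r$ links of $v$. We use only one property of the model.

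\begin{fact}\label{fact:local}
Let $r\ge 2$. Run an algorithm for at most $r$ rounds, with identifiers and port numbers chosen uniformly at random. Suppose that an isomorphism from the $r$-ball of $v$ to the $r$-ball of $v'$ maps $v$ to $v'$. Then $v$ and $v'$ have the same expected output, and so do every hyperedge $e\ni v$ and its image.
\end{fact}

Indeed, the distribution of a node's output is determined by the labeled network within $r+1$ links of it. For $v$ and for $e\ni v$, this part lies in the $r$-ball of $v$, and the labels in the two balls are identically distributed. The same holds with shared randomness, and with quantum messages and shared entanglement~\cite{GKM09}.

\section{The Hard Hypergraph}\label{sec:construction}

\subsection{Parameters}
Fix a number of rounds $T\ge1$ and a ratio $\alpha\ge2$.
\begin{itemize}
\item The radius is $r\triangleq T+2$.
\item Let $b$ be the least power of two with $b^2\ge 2r$. Thus $b\ge4$ and $b=\Theta(\sqrt T)$.
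\item The size of a site is $\ell\triangleq\lceil 2304\ln(100\,b\alpha)\rceil$. We set $\eta\triangleq e^{-\ell/2304}$, so that $\eta\le 1/(100\,b\alpha)$.
\end{itemize}

\subsection{Wires and Junctions}
A wire is a bipartite multigraph. Its vertices are called \emph{sites}, its edges \emph{bonds}, and its two sides \emph{even} and \emph{odd}.

\begin{claim}\label{claim:wire}
There is a wire with at most $3b^2$ sites, two \emph{terminal} sites $s,t$, a coloring of the bonds by $\{1,2,3\}$, and a real number $\theta(\beta)$ for each bond $\beta$, such that:
\begin{enumerate}[label=(\roman*)]
\item\label{w:dist} The site $s$ is even, $t$ is odd, and their distance exceeds $b$.
\item\label{w:color} A terminal meets one bond of color $2$, one of color $3$, and no other bond. Every other site meets exactly one bond of each color.
\item\label{w:flow} The sum $\sum_{\beta\ni u}\theta(\beta)$ equals $1$ if $u$ is a terminal and $0$ otherwise.
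\item\label{w:energy} $\sum_\beta\theta(\beta)^2\le4$.
\end{enumerate}
\end{claim}
\begin{proof}
Take two complete binary trees of depth $\log_2 b$, with roots $s$ and $t$. For each $i\le b$, join their $i$-th leaves by a path of $b+1$ bonds. On each path, double the bonds in positions $1,3,\dots,b+1$. There are $2(2b-1)+b^2\le3b^2$ sites. The roots have degree $2$ and all other sites have degree $3$. Every bond joins sites at consecutive distances from $s$, and we let the parity of this distance define the two sides. The distance of $t$ is $2\log_2b+b+1$, which gives~\ref{w:dist}.

Adding an edge $st$ yields a $3$-regular bipartite multigraph. By K\H{o}nig's theorem it has a proper edge coloring with three colors. Calling the color of $st$ color $1$ gives~\ref{w:color}.

Send one unit of flow from $s$ to $t$, split evenly among the $b$ paths, using one copy of each doubled bond. Let $\theta(\beta)$ be the signed amount of flow from the even end of $\beta$ to its odd end. The sum in~\ref{w:flow} is the net outflow of $u$ if $u$ is even, and its net inflow if $u$ is odd. This proves~\ref{w:flow}. Each tree contributes less than $\sum_{i\ge1}2^i4^{-i}=1$ to the sum in~\ref{w:energy}, and the paths contribute $b(b+1)/b^2\le2$.
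\end{proof}

The \emph{chain} consists of $b$ disjoint copies of this wire. The $j$-th copy has terminals $s_j$ and $t_j$. For $1\le j<b$, the pair $\{t_j,s_{j+1}\}$ is called a \emph{junction}. In the graph formed by the bonds and the junctions, the distance from $s_1$ to $t_b$ exceeds $b^2\ge2r$.

\subsection{States and Notation}
Each site consists of $\ell$ \emph{cells}. The total number of cells is $M\le3b^3\ell$.
\begin{itemize}
\item A \emph{state} puts a symbol from $\{0,1,2,3\}$ in every cell. The set of states is $\Omega$, and $\mu$ is the uniform distribution on it.
\item The symbol $0$ is called a \emph{particle}. The number of particles in site $u$ is $c(u)$. Its mean under $\mu$ is $\ell/4$.
\item A site is \emph{empty} if $c(u)=0$, and \emph{full} if $c(u)\ge3\ell/8$.
\item The junction $\{t_j,s_{j+1}\}$ is \emph{jammed} if $t_j$ is full and $s_{j+1}$ is not empty.
\item A state is \emph{open} if $s_1$ is empty.
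\end{itemize}

\subsection{Moves}\label{sec:moves}
Let $X$ be the group of all permutations of the $M$ cells. It acts on $\Omega$ by moving the symbols. Let $X_0\le X$ be the subgroup that fixes each of the $2b\ell$ cells of the terminals. For $a\in\{1,2,3\}$, let $W_a\le X$ consist of the permutations that map the $2\ell$ cells of each bond of color $a$ to themselves and fix all other cells. By Claim~\ref{claim:wire}\ref{w:color}, $W_1\le X_0$.

We also need operations that rewrite the terminals.
\begin{itemize}
\item The operation $z_0$ permutes the $4^\ell$ possible contents of $s_1$ in a single cycle.
\item For $1\le j<b$, the operation $z_j$ acts on the $4^{2\ell}$ possible contents of the junction $\{t_j,s_{j+1}\}$. It fixes every jammed content and permutes all the others in a single cycle.
\end{itemize}
The cycles are chosen arbitrarily. These operations act on disjoint sets of sites, so they generate a direct product $Z$ of cyclic groups, with $|Z|\le4^{2b\ell}$. They commute with $X_0$, so the group $Y\triangleq X_0\times Z$ acts on $\Omega$. Define
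\[
P_1\triangleq W_1\times Z\le Y,\qquad P_2\triangleq W_2\le X,\qquad P_3\triangleq W_3\le X .
\]
A \emph{move} is an element of one of the groups $P_a$. A \emph{word} $w$ is a sequence of moves, and $|w|$ is its length. A word acts by composition.

\begin{claim}\label{claim:cone}
If the states $\omega,\omega'$ agree outside $t_b$ and $|w|\le2r$, then $w\omega$ is open if and only if $w\omega'$ is open.
\end{claim}
\begin{proof}
After a move, the content of a site depends only on its previous content and that of one neighbor along a bond or a junction. After $i$ moves, the two states can therefore differ only within distance $i$ of $t_b$. The distance from $t_b$ to $s_1$ exceeds $2r$.
\end{proof}

\subsection{Addresses}
A word may fix some states and not others. If the hypergraph were built from states alone, its short cycles could thus reveal the state. We prevent this by attaching an \emph{address} to each state.

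We use the following theorem of Erd\H{o}s and Sachs~\cite{ES63}: for all integers $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $4d^{g}$ vertices.

\begin{lemma}\label{lemma:address}
There is a finite set $\Lambda$, with actions of $X$ and $Y$ that agree on $X_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item\label{a:free} If a word of length at most $4r$ fixes some element of $\Lambda$, then it acts as the identity on both $\Lambda$ and $\Omega$.
\item\label{a:size} $\log|\Lambda|=O(b^3\ell\log M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_1=[X:X_0]\le M^{2b\ell}$ and $d_2=|Z|\le4^{2b\ell}$, and put $d=d_1d_2$. Take an Erd\H{o}s--Sachs graph of degree $d$ and girth at least $4r+2$, and pass to its bipartite double cover. Split each left vertex into $d_2$ vertices of degree $d_1$, and each right vertex into $d_1$ vertices of degree $d_2$. Neither step decreases the girth. The result is a bipartite graph $B$ with left degrees $d_1$, right degrees $d_2$, and at most $4d^{4r+3}$ edges. Define
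\[
\Lambda\triangleq X_0\times E(B).
\]
Then $\log|\Lambda|=O(M\log M+r\,b\ell\log M)$, which gives~\ref{a:size}.

\emph{The action of $Y$.} At each right vertex of $B$, identify the incident edges with $Z$ and let $Z$ act on them by translation. Put $(h',z)\cdot(h,\xi)=(h'h,z\xi)$ for $(h',z)\in Y$ and $(h,\xi)\in\Lambda$.

\emph{The action of $X$.} Fix representatives of the $d_1$ right cosets of $X_0$ in $X$. At each left vertex of $B$, label the incident edges bijectively by these representatives, and write $\rho(\xi)$ for the label of $\xi$. The map $(h,\xi)\mapsto(h\rho(\xi),\text{left end of }\xi)$ is a bijection from $\Lambda$ to $X\times\{\text{left vertices}\}$. Let $X$ act through this bijection, by left multiplication in the first coordinate.

Under both actions, $h'\in X_0$ maps $(h,\xi)$ to $(h'h,\xi)$. An element of $Y\setminus X_0$ replaces $\xi$ by a different edge with the same right end. An element $x\in X\setminus X_0$ replaces $\xi$ by a different edge with the same left end, because $xh\rho(\xi)\notin X_0\rho(\xi)$.

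To prove~\ref{a:free}, regard the word as a sequence of elements of $X$ and $Y$, where elements of $X_0$ belong to both. As long as two consecutive letters lie in the same group, replace them by their product. This changes neither the action on $\Lambda$ nor the action on $\Omega$. For a nonempty word, the process ends in one of two ways.

Suppose that what remains is a single letter $h'\in X_0$. Since it fixes some $(h,\xi)$, we have $h'=1$, as required.

Otherwise, what remains is a sequence of $k$ letters, $1\le k\le4r$, that alternates between $X\setminus X_0$ and $Y\setminus X_0$. Apply it to an address. The edges $\xi_0,\dots,\xi_k$ that we encounter are consecutively distinct, and they share left and right ends alternately. Thus they form a non-backtracking walk with $k+1<4r+2$ edges. By the girth of $B$, this walk is a path, so $\xi_k\ne\xi_0$. Hence the word fixes no address, and this case cannot occur.
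\end{proof}

\subsection{The Hypergraph $G$}
A \emph{configuration} is an element $q=(\lambda,\omega)$ of $Q\triangleq\Lambda\times\Omega$. Moves act on both coordinates. A configuration is open if its state is open. The vertex set is
\[
V\triangleq\{1,2,3\}\times Q .
\]
Each open configuration $q$ \emph{generates} the hyperedges
\[
E(q)\triangleq\Big\{\,\{(1,g_1q),(2,g_2q),(3,g_3q)\}\ :\ g_1\in P_1,\ g_2\in P_2,\ g_3\in P_3\,\Big\},
\]
and $E$ is the union of these sets. We write $e(q)$ for the hyperedge $\{(1,q),(2,q),(3,q)\}\in E(q)$.

For $g\in P_a$, the vertices $(a,q)$ and $(a,gq)$ are \emph{twins}: exchanging them is an automorphism of $G$.

The network has at most $3|Q|+|Q|^3$ nodes. Since $|\Omega|=4^M$, Lemma~\ref{lemma:address}\ref{a:size} bounds the logarithm of this number by
\begin{equation}\label{eq:size}
O\big(b^3\ell\log(b\ell)\big)=O\big(T^{3/2}\cdot\log(T\alpha)\cdot\log(2T\log\alpha)\big).
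\end{equation}

\section{Analysis}
We use Hoeffding's inequality~\cite{Hoe63}. If $S$ is a sum of independent random variables whose ranges have lengths $r_i$, then each of the events $S\ge\E S+t$ and $S\le\E S-t$ has probability at most $\exp(-2t^2/\sum_ir_i^2)$. In particular, under $\mu$ a given site is full with probability at most $e^{-\ell/32}\le\eta^3$.

\subsection{The Optimal Cover}
For each wire $j$ and color $a$, define the following function of the state:
\[
S_{j,a}\triangleq\sum_{\substack{\beta=\{u,u'\}\text{ in wire }j\\ \text{of color }a}}\theta(\beta)\cdot\Big(c(u)+c(u')-\frac\ell2\Big).
\]
Collect the terms $c(u)-\ell/4$ site by site. Claim~\ref{claim:wire}\ref{w:flow} then gives
\begin{equation}\label{eq:telescope}
S_{j,1}+S_{j,2}+S_{j,3}=c(s_j)+c(t_j)-\frac\ell2 .
\end{equation}

\begin{definition}
For $a\in\{2,3\}$, let $D_a$ be the set of states in which $S_{j,a}\le-\ell/24$ for some $j$. Let $D_1$ be the set of states in which $S_{j,1}\le-\ell/24$ for some $j$, or some junction is jammed. Let $\Phi$ be the set of states in which $t_b$ is full.
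\end{definition}

The next claim states that these events are rare, and that every open state triggers one of them.

\begin{claim}\label{claim:events}
The sets $D_1,D_2,D_3,\Phi$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{e:inv} Each $D_a$ is invariant under $P_a$.
\item\label{e:rare} $\mu(D_1)+\mu(D_2)+\mu(D_3)+\mu(\Phi)\le1/(25\alpha)$.
\item\label{e:all} Every open state lies in $D_1\cup D_2\cup D_3\cup\Phi$.
\end{enumerate}
\end{claim}
\begin{proof}
\ref{e:inv} The group $W_a$ preserves the number of particles in each bond of color $a$. The group $Z$ changes only terminals, which meet no bond of color $1$. Hence $P_a$ preserves each $S_{j,a}$. Moreover, $W_1$ does not touch the junctions, and $Z$ preserves whether each junction is jammed.

\ref{e:rare} Bonds of the same color are disjoint. Under $\mu$, the sum $S_{j,a}$ therefore consists of independent terms of mean zero. There is one term for each of the $2\ell$ cells of each bond $\beta$, and its range has length $|\theta(\beta)|$. By Claim~\ref{claim:wire}\ref{w:energy}, the squared lengths add up to at most $8\ell$. Thus
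\[
\mu\big(S_{j,a}\le-\ell/24\big)\le\exp\left(-\frac{2(\ell/24)^2}{8\ell}\right)=\eta .
\]
There are $3b$ such events. A jammed junction and the event $\Phi$ each require one of the $b$ sites $t_j$ to be full. The total is at most $4b\eta\le1/(25\alpha)$.

\ref{e:all} Consider an open state outside $D_1\cup D_2\cup D_3$. If $s_j$ is empty, then Eq.~\eqref{eq:telescope} gives $c(t_j)>\ell/2-3\ell/24=3\ell/8$, so $t_j$ is full. If $t_j$ is full and $j<b$, then $s_{j+1}$ is empty, because the junction is not jammed. Since $s_1$ is empty, induction shows that $t_b$ is full.
\end{proof}

\begin{corollary}\label{cor:opt}
The hypergraph $G$ has a vertex cover of size at most $|Q|/(25\alpha)$.
\end{corollary}
\begin{proof}
Select $(a,q)$ if the state of $q$ lies in $D_a$, and also select $(1,q)$ if it lies in $\Phi$. The size bound is Claim~\ref{claim:events}\ref{e:rare}. The group $P_1$ does not touch $t_b$, so it preserves $\Phi$. By Claim~\ref{claim:events}\ref{e:inv} and~\ref{e:all}, every open $q$ has an index $a$ such that all vertices $(a,gq)$ with $g\in P_a$ are selected. These vertices cover $E(q)$.
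\end{proof}

\subsection{Communication Rounds Analysis}
We now show that a $T$-round algorithm pays $\Omega(|Q|)$.

\subsubsection{Similar Configurations}
\begin{definition}
Two configurations are \emph{similar} if their states agree outside $t_b$. Their addresses are arbitrary.
\end{definition}

By Lemma~\ref{lemma:address}\ref{a:free}, applied to $w^{-1}w'$, any two words $w,w'$ of length at most $2r$ and any $q,q'\in Q$ satisfy
\begin{equation}\label{eq:free}
wq=w'q\iff wq'=w'q' .
\end{equation}

\begin{lemma}\label{lemma:similar}
Let $q,q'$ be similar and let $a\in\{1,2,3\}$. There is an isomorphism from the $r$-ball of $(a,q)$ to the $r$-ball of $(a,q')$ that maps $(a,q)$ to $(a,q')$. If $q$ is open, it maps $e(q)$ to $e(q')$.
\end{lemma}
\begin{proof}
Let $G[q]$ be the following subhypergraph of $G$. Its vertices are all $(a',wq)$ with $|w|\le2r$. Its hyperedges are those generated by the open configurations $wq$ with $|w|\le2r-1$.

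We first show, by induction on $i\le r$, that every vertex at distance $i$ from $(a,q)$ in $G$ has the form $(a',wq)$ with $|w|\le2i$. Take such a vertex with $i<r$, and a hyperedge that contains it. The hyperedge is generated by an open configuration $q^*$ with $wq=gq^*$ for some $g\in P_{a'}$. Thus $q^*=g^{-1}wq$ is reached from $q$ by at most $2i+1$ moves, and the vertices of the hyperedge by at most $2i+2$ moves. This completes the induction, and it also shows that the hyperedge belongs to $G[q]$. Hence the $r$-ball of $(a,q)$ is the same in $G$ and in $G[q]$. The same holds for $q'$.

By Eq.~\eqref{eq:free}, the map $(a',wq)\mapsto(a',wq')$ is a well-defined bijection between the vertices of $G[q]$ and those of $G[q']$. By Claim~\ref{claim:cone}, $wq$ is open if and only if $wq'$ is open. So the map is an isomorphism from $G[q]$ to $G[q']$, and its restriction to the $r$-ball is as required.
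\end{proof}

\subsubsection{Open States that Look Typical}
A uniformly random state is almost never open. Nevertheless, there is a distribution on open states that looks uniform to each of the three groups, as long as $P_1$ does not inspect $t_b$. This gives the following inequality.

\begin{lemma}\label{lemma:planted}
For $a\in\{1,2,3\}$, let $F_a:\Omega\to[0,1]$ be invariant under $P_a$, and suppose that $F_1$ does not depend on the content of $t_b$. If $F_1+F_2+F_3\ge p$ on every open state, then
\[
\E_\mu[F_1+F_2+F_3]\ge p-\tfrac1{10}.
\]
\end{lemma}
\begin{proof}
Define a distribution $\nu$ on states in which the sites are independent. An even site is uniform among its empty contents. An odd site draws $k$ from the binomial distribution $\mathrm{Bin}(2\ell,1/4)$, and is then uniform among its contents with $\min\{k,\ell\}$ particles. Since $s_1$ is even, $\nu$ is supported on open states. Hence $\E_\nu[F_1+F_2+F_3]\ge p$.

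Fix $a$. Let $\nu_a$ be the distribution of $g\omega$, where $\omega\sim\nu$ and $g\in P_a$ is uniform and independent of $\omega$. By invariance, $\E_\nu F_a=\E_{\nu_a}F_a$.

Partition the sites into blocks. For $a\in\{2,3\}$, the blocks are the bonds of color $a$. For $a=1$, they are the bonds of color $1$, the junctions, $\{s_1\}$, and $\{t_b\}$. The group $P_a$ is a direct product of groups that act on the individual blocks. So the blocks are independent under $\nu_a$, as they are under $\mu$. We bound the total variation distance between $\nu_a$ and $\mu$ on each block.
\begin{itemize}
\item A bond has one even site and one odd site. Given that the odd site drew $k\le\ell$, the permuted content of the bond is uniform among all strings of length $2\ell$ with $k$ particles. Under $\mu$, the number of particles in the bond is $\mathrm{Bin}(2\ell,1/4)$, and given this number the content is again uniform. The distance is therefore at most $\Pr[k>\ell]\le e^{-\ell/4}\le\eta^3$.
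\item A junction is never jammed under $\nu$, because $s_{j+1}$ is even. Under $\nu_1$ it is thus uniform among the contents that are not jammed. The distance equals the probability of a jam under $\mu$, which is at most $\eta^3$.
\item The block $\{s_1\}$ is exactly uniform under $\nu_1$.
\item The block $\{t_b\}$ does not affect $F_1$.
\end{itemize}
There are at most $3b^3$ blocks, so $|\E_{\nu_a}F_a-\E_\mu F_a|\le3b^3\eta^3<1/30$. Summing over $a$ proves the lemma.
\end{proof}

\subsubsection{Putting it Together}
\begin{theorem}\label{thm:cover}
For every integer $T\ge1$ and every $\alpha\ge2$, there is an unweighted hypergraph of rank $3$ on which no $T$-round algorithm is an $\alpha$-approximation for Cover. The number $n$ of nodes in its network satisfies
\[
\log n=O\big(T^{3/2}\cdot\log(T\alpha)\cdot\log(2T\log\alpha)\big).
\]
\end{theorem}
\begin{proof}
We use the hypergraph $G$, whose size is bounded in Eq.~\eqref{eq:size}. Suppose that a $T$-round algorithm is an $\alpha$-approximation on $G$, and run it with random identifiers and port numbers.

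By Fact~\ref{fact:local} and Lemma~\ref{lemma:similar}, the expected output of the vertex $(a,(\lambda,\omega))$ is a number $F_a(\omega)$ that depends neither on $\lambda$ nor on the content of $t_b$. Twins have the same expected output, so $F_a$ is invariant under $P_a$. The output is feasible with probability at least $9/10$. The constraints of the hyperedges $e(q)$ therefore give $F_1+F_2+F_3\ge9/10$ on every open state. By Lemma~\ref{lemma:planted}, the expected value of the output is
\[
|Q|\cdot\E_\mu[F_1+F_2+F_3]\ge0.8\,|Q| .
\]
On the other hand, no output has value above $|V|=3|Q|$. Under either definition of an $\alpha$-approximation, Corollary~\ref{cor:opt} bounds the expected value by $\alpha\cdot\opt+3|Q|/10\le0.34\,|Q|$. This is a contradiction.
\end{proof}

Solving for $T$ gives the bound in terms of $n$.

\begin{corollary}\label{cor:main}
There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $2\le\alpha\le n$, an $\alpha$-approximation for Cover on hypergraphs of rank $3$ with at most $n$ nodes needs at least
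\[
\left\lfloor \gamma\cdot\left(\frac{\log n}{\log(\alpha\log n)\cdot\log\log n}\right)^{2/3}\right\rfloor
\]
rounds. In particular, the bound~\eqref{eq:main} holds for $\alpha=(\log n)^{O(1)}$, and hence for $(f+\eps)$-approximation in hypergraphs of rank $f$, for all constants $f\ge3$ and $\eps>0$.
\end{corollary}
\begin{proof}
Let $T$ be the displayed integer, and assume that $T\ge1$. Since $T\le\log n$, we have $\log(T\alpha)\le\log(\alpha\log n)$ and $\log(2T\log\alpha)=O(\log\log n)$. The logarithm of the network size in Theorem~\ref{thm:cover} is thus $O(\gamma^{3/2}\log n)$. This is at most $\log n$ if $\gamma$ is small enough.
\end{proof}

\appendix
\section{The Dual Problem}\label{sec:dual}
One additional operation turns $G$ into a hypergraph that has a large matching which no fast algorithm can find.

\begin{theorem}\label{thm:matching}
Theorem~\ref{thm:cover} and Corollary~\ref{cor:main} also hold with Matching in place of Cover.
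\end{theorem}
\begin{proof}
In Section~\ref{sec:moves}, add to $Z$ a generator $z_b$ that permutes the $4^\ell$ contents of $t_b$ in a single cycle. Let $G'$ be the hypergraph obtained from the rest of the construction. We still have $|Z|\le4^{2b\ell}$. Claim~\ref{claim:cone}, Lemma~\ref{lemma:address}, Eq.~\eqref{eq:size}, Claim~\ref{claim:events}, and Lemma~\ref{lemma:similar} hold with the same proofs. In Lemma~\ref{lemma:planted}, the block $\{t_b\}$ is now exactly uniform under $\nu_1$, so that lemma holds even if $F_1$ depends on $t_b$.

\emph{The optimum is large.} Let $C$ be the set of vertices of a maximal matching of $G'$. It is a vertex cover, and $|C|\le3\,\opt$. Let $F_a(\omega)$ be the fraction of pairs $(g,\lambda)\in P_a\times\Lambda$ for which $(a,g(\lambda,\omega))\in C$. Since moves permute $\Lambda$, the function $F_a$ is invariant under $P_a$. Averaging the covering constraints over $\lambda$ and $g_1,g_2,g_3$ gives $F_1+F_2+F_3\ge1$ on open states. By Lemma~\ref{lemma:planted},
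\[
|C|=|Q|\cdot\E_\mu[F_1+F_2+F_3]\ge0.9\,|Q|,
\]
and so $\opt\ge0.3\,|Q|$.

\emph{The output is small.} Suppose that a $T$-round algorithm is an $\alpha$-approximation on $G'$. Add two rounds in which every vertex with a violated constraint tells its hyperedges to output $0$. The new algorithm takes $r$ rounds, is always feasible, and has expected value at least $0.9\,\opt/\alpha\ge0.27\,|Q|/\alpha$. Let $\bar y(e)$ be the expected output of $e$ under random identifiers and port numbers. Then $\bar y$ is feasible. Denote its value by $L$.

The set $E(q)$ is the complete tripartite hypergraph on the orbits $P_1q,P_2q,P_3q$. Two such sets are therefore equal or disjoint. For open $q$, the number of open configurations that generate $E(q)$ is the number $m(q)$ of open configurations in $P_1q\cap P_2q\cap P_3q$. Define
\[
\sigma(q)\triangleq\frac1{m(q)}\sum_{e\in E(q)}\bar y(e)
\]
for open $q$, and $\sigma(q)\triangleq0$ otherwise. Then $\sum_q\sigma(q)=L$.

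Let $q,q'$ be similar and open. Exchanging twins shows that $\bar y$ is constant on $E(q)$ and on $E(q')$. Fact~\ref{fact:local} and Lemma~\ref{lemma:similar} give $\bar y(e(q))=\bar y(e(q'))$. Eq.~\eqref{eq:free} and Claim~\ref{claim:cone} give $|E(q)|=|E(q')|$ and $m(q)=m(q')$. Hence $\sigma(q)=\sigma(q')$, and so $\sigma$ does not depend on the content of $t_b$. It follows that the configurations whose state lies in $\Phi$ contribute exactly $\mu(\Phi)\cdot L\le L/2$ to $\sum_q\sigma(q)$.

Let $U$ be the set of vertices $(a,q)$ for which the state of $q$ lies in $D_a$. If the state of an open $q$ lies in $D_1\cup D_2\cup D_3$, then every hyperedge of $E(q)$ meets $U$, by Claim~\ref{claim:events}\ref{e:inv}. As $\bar y$ is feasible, these configurations contribute at most $|U|\le|Q|/(25\alpha)$. By Claim~\ref{claim:events}\ref{e:all}, we have accounted for all open configurations. Therefore $L\le L/2+|Q|/(25\alpha)$, that is, $L\le0.08\,|Q|/\alpha$. This is a contradiction.

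The proof of Corollary~\ref{cor:main} is unchanged.
\end{proof}

\section{Adaptation to Graph Problems}\label{sec:graphs}
In this section, the input graph is itself the communication network. Approximation is defined as in Section~\ref{sec:problem}.

\begin{corollary}
Each of the following tasks needs $\Omega\big((\log n)^{2/3}/(\log\log n)^{4/3}\big)$ rounds on graphs with at most $n$ vertices, even for randomized or quantum algorithms.
\begin{enumerate}[label=(\roman*)]
\item\label{g:mis} Computing a maximal independent set, with probability at least $9/10$, in graphs with no induced $K_{1,4}$.
\item\label{g:approx} Approximating a maximum independent set, or a minimum dominating set, within a factor $(\log n)^{O(1)}$ in graphs with no induced $K_{1,4}$.
\item\label{g:triangle} Approximating a smallest set of vertices that meets all triangles within a factor $(\log n)^{O(1)}$.
\end{enumerate}
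\end{corollary}
\begin{proof}
The line graph of a hypergraph of rank $3$ has no induced $K_{1,4}$, because each neighborhood is covered by three cliques. The network of the hypergraph simulates it with constant overhead. Its independent sets are the matchings, and a maximal matching is a $3$-approximation of a maximum one. Theorem~\ref{thm:matching} thus gives~\ref{g:mis} and the first half of~\ref{g:approx}. The hyperedges of a dominating set of size $k$ contain a vertex cover of size at most $3k$. Also, a maximal matching is dominating and is no larger than a minimum vertex cover. So an $\alpha$-approximate dominating set yields a $3\alpha$-approximate cover, and Corollary~\ref{cor:main} gives the second half of~\ref{g:approx}.

For~\ref{g:triangle}, we lift $G$ in the manner of Ruzsa and Szemer\'edi~\cite{RS78}. Suppose that the identifiers in its network lie in $\{1,\dots,n_0\}$, and choose a prime $p$ with $n_0<p\le2n_0$. If the hyperedge $e$ has identifier $i$, put $u_e=(i,i^2)\in\mathbb Z_p^2$. Define a graph on $V\times\mathbb Z_p^2$ as follows. For each hyperedge $e=\{v_1,v_2,v_3\}$, with $v_a$ in part $a$, and each $x\in\mathbb Z_p^2$, add the triangle
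\[
(v_1,x),\quad(v_2,x+u_e),\quad(v_3,x+2u_e).
\]
The graph is tripartite, so the edges of any triangle come from hyperedges $e,e',e''$ with $u_e+u_{e'}=2u_{e''}$. For the identifiers $i,i'$ of $e,e'$, this implies $(i-i')^2\equiv0\pmod p$. Hence $e=e'=e''$, and there are no triangles other than those listed.

If $C$ covers $G$, then $C\times\mathbb Z_p^2$ meets all triangles. Conversely, let $U$ meet all triangles. The $p^2$ triangles of a hyperedge are disjoint, so $v\mapsto|U\cap(\{v\}\times\mathbb Z_p^2)|/p^2$ is a fractional cover of $G$ of value $|U|/p^2$. Each vertex $v$ can simulate $\{v\}\times\mathbb Z_p^2$, with constant overhead in the number of rounds. An $\alpha$-approximation for the triangle problem therefore gives one for Cover on $G$. The graph has at most $4n_0^3$ vertices, and the bound follows as in Corollary~\ref{cor:main}.
\end{proof}

\end{document}
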